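# THE ORDER OF CONVERGENCE OF THE CUT-OFF METHOD FOR LINEAR CONTROL PROBLEMS WITH A PHASE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## Introduction

A PHASE constraint in an optimal control problem is a continuum of inequalities, one for each instant. A natural way to treat it is to solve the problem with finitely many of these inequalities, add the one that is most violated, and repeat. This is the cut-off method, also known as the cutting-plane or exchange method [1–3].

Levitin and Polyak [4, Theorem 10.2] showed that for a strongly convex functional the error in the value after $n$ steps is $O(1/n)$. They applied this to linear systems with a phase constraint, and left open whether the estimate can be improved. For arbitrary families of constraints no uniform improvement is possible [5]. Geometric convergence is known for related methods when the constraints are finite in number [6], or when the solution has finitely many non-degenerate contact points [7, 8]. These results exclude a trajectory that follows the boundary for an interval of time. We know of no general estimate better than $O(1/n)$ for the control problem.

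The present paper determines the worst-case exponent for this problem. We assume a linear system, a strongly convex functional, a convex constraint function with Lipschitz gradient, and a strictly admissible control. Nothing is assumed about the contact set or the regularity of the multiplier. The results are as follows.

1. The error in the value is always $O(n^{-2}\ln^2 n)$. It is $O(n^{-4}\ln^2 n)$ if the constraint has order at least two, and $O(n^{-4})$ if it has order at least three (Section 3).

2. For affine constraints of order at least $k$, the best choice of $n$ instants gives the worst-case error $n^{-2k}$ (Section 4). For $k=1,2$ the method is therefore optimal in the worst case, up to a logarithmic factor.

3. Further smoothness does not raise the exponent. There is a single linear-quadratic problem, with four phase coordinates and infinitely differentiable time-dependent coefficients, for which the error is not $O(n^{-4-\varepsilon})$ for any $\varepsilon>0$. Well chosen instants give, in the same problem, an error smaller than every power of $1/n$ (Sections 5 and 6).

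Thus the exponent of the method, on constraints of order at least $k$, is $\min\{2k,4\}$. This contrasts with the orthogonal greedy algorithm, the analogue of the method for equations, whose order grows without bound with the smoothness [9].

## 1. The problem and the method

We consider the system
$$\frac{dx}{dt}=A(t)x+B(t)u,\qquad x(0)=x_0,\qquad 0\leqslant t\leqslant T, \tag{1.1}$$
with continuous matrices $A,B$. We write $x_u$ for the trajectory of $u\in L_2$, and $\bar x_u$ for the trajectory with zero initial state. The problem is to minimize $f(u)$ on a closed convex set $Q_0\subset L_2$ under the constraint
$$g(u,t)=q(x_u(t),t)\leqslant0\quad\text{for all }t .$$
The set $Q_0$ may contain constraints on the control and on the terminal state. The following conditions are assumed throughout:

(a) $f$ is continuous, and $f(u)-\gamma\|u\|^2$ is convex for some $\gamma>0$;

(b) $q$ is continuous, convex and differentiable in $x$, and $q_x$ satisfies a Lipschitz condition in $(x,t)$ on bounded sets;

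(c) there exist $\bar u\in Q_0$ and $\varkappa>0$ such that $g(\bar u,t)\leqslant-\varkappa$ for all $t$.

The problem then has a unique solution $u^*$, with value $f^*$. The cut-off method is
$$\begin{gathered}
f(u^n)=\min_{u\in Q_n}f(u),\qquad \delta_n=g(u^n,t_n)=\max_t g(u^n,t),\\
Q_{n+1}=Q_n\cap\{u:\ g(u^n,t_n)+(g_u(u^n,t_n),u-u^n)\leqslant0\}.
\end{gathered}\tag{1.2}$$
Any maximum point may be taken as $t_n$. If $\delta_n\leqslant0$, then $u^n=u^*$, so we suppose that all $\delta_n>0$.

Put $\varphi_n=f^*-f(u^n)$. Two facts are taken from the proof in [4]. Since $Q_j$ contains $u^*$ and all later iterates, strong convexity gives
$$\gamma\|u^i-u^j\|^2\leqslant\varphi_j-\varphi_i\quad(j<i),\qquad \gamma\|u^j-u^*\|^2\leqslant\varphi_j . \tag{1.3}$$
Since the control $(\varkappa u^n+\delta_n\bar u)/(\varkappa+\delta_n)$ is admissible, convexity gives
$$\varphi_n\leqslant\Lambda\delta_n,\qquad \Lambda=(f(\bar u)-f(u^0))/\varkappa . \tag{1.4}$$

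Let $W^k$ be the Sobolev space of functions on $[0,T]$ with $k$ derivatives in $L_2$. We say that the constraint has *order at least $k$* if the operator
$$(Gv)(t)=(g_u(u^*,t),v)=(q_x(x_{u^*}(t),t),\bar x_v(t))$$
is bounded from $L_2$ into $W^k$. Both factors on the right lie in $W^1$, so the order is always at least one.

Below, $C$ denotes constants that depend on the problem but not on the step number. We also fix an infinitely differentiable function $\chi$, with $0\leqslant\chi\leqslant1$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$.

## 2. Auxiliary estimates

The first lemma limits the number of cuts that fit into an interval. Its second part is akin to the estimate $N^{-2}$ for polygonal approximation of a convex function [10, 11].

*Lemma 2.1*

Let $t_0,\dots,t_N\in[0,T]$ and $z_0,\dots,z_N\in W^1$, where $N\geqslant1$, and let
$$(z_i-z_j)(t_i)-(z_i-z_j)(t_j)\geqslant\delta>0\quad\text{for all }i\ne j. \tag{2.1}$$
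Then

(1) $N\delta\leqslant2\int_0^T\max_i|z_i'|\,dt$;

(2) if all $z_i\in W^2$, then $N^2\delta\leqslant2T\big(\max_{i,t}|z_i'(t)|+\int_0^T\max_i|z_i''|\,dt\big)$.

*Proof.* By (2.1) the points are distinct, and we may renumber the pairs $(t_i,z_i)$ so that $t_0<\dots<t_N$. Then
$$\delta\leqslant\int_{t_{i-1}}^{t_i}(z_i'-z_{i-1}')\,dt,$$
and summation gives (1).

Let $M_i$ denote the mean value over $[t_{i-1},t_i]$. Dividing by the lengths before summing, we get
$$\frac{N^2\delta}{T}\leqslant\sum_{i=1}^N\frac{\delta}{t_i-t_{i-1}}\leqslant M_Nz_N'-M_1z_0'+\sum_{i=1}^{N-1}(M_iz_i'-M_{i+1}z_i').$$
The $i$-th term of the last sum is at most $\int_{t_{i-1}}^{t_{i+1}}|z_i''|\,dt$. This proves (2).

The next lemma is a known form of the Rademacher–Men'shov inequality [12].

*Lemma 2.2*

Let $w_0,\dots,w_N\in L_2$ and numbers $F_0,\dots,F_N$ satisfy $\|w_i-w_j\|^2\leqslant F_i-F_j$ for $j<i$. Then
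$$\big\|\max_i|w_i-w_0|\,\big\|\leqslant(1+\log_2N)\sqrt{F_N-F_0}.$$

*Proof.* Each interval $(0,i]$ is a disjoint union of intervals $(a2^s,(a+1)2^s]\subset(0,N]$, at most one for each $s$. Hence
$$\max_i|w_i-w_0|\leqslant\sum_{0\leqslant s\leqslant\log_2N}\Big(\sum_a|w_{(a+1)2^s}-w_{a2^s}|^2\Big)^{1/2}.$$
Each term of the outer sum has norm at most $\sqrt{F_N-F_0}$.

*Lemma 2.3*

Let $\varphi_0\geqslant\varphi_1\geqslant\dots\geqslant0$, let $\alpha>0$, and let $\ell(N)\geqslant1$ be non-decreasing. Suppose that for all $p\geqslant0$ and $N\geqslant N_0\geqslant1$,
$$\varphi_{p+N}\leqslant C\big(N^{-\alpha}\ell(N)+\sqrt{\varphi_p}\big)\sqrt{\varphi_p-\varphi_{p+N}} .$$
Then $\varphi_n=O(n^{-2\alpha}\ell(n)^2)$.

*Proof.* Choose $0<\eta\leqslant1/4$ with $C\sqrt\eta\leqslant1/4$. If $N\geqslant N_0$ and $\varphi_{p+N}>(1-\eta)\varphi_p$, then
$$\tfrac34\varphi_p\leqslant\tfrac14N^{-\alpha}\ell(N)\sqrt{\varphi_p}+\tfrac14\varphi_p,$$
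so that $N^\alpha\leqslant\ell(N)/\sqrt{\varphi_p}$.

Fix $n$ with $\varphi_n>0$, and put $Y=(\ell(n)/\sqrt{\varphi_n})^{1/\alpha}$. Place an index $p\leqslant n$ in the $i$-th group if
$$(1-\eta)^{-i}\leqslant\varphi_p/\varphi_n<(1-\eta)^{-i-1}.$$
This group consists of consecutive indices, and has at most $N_0+Y(1-\eta)^{i/(2\alpha)}$ members. The number of non-empty groups is at most
$$1+\eta^{-1}\ln(\varphi_0/\varphi_n)\leqslant1+2\alpha\eta^{-1}\varphi_0^{1/(2\alpha)}Y .$$
Summing over the groups, we find $n\leqslant N_0+C'Y$, which is the assertion.

## 3. Rate of convergence

We put
$$\varepsilon_1(n)=\frac{\ln3n}{n},\qquad\varepsilon_2(n)=\frac{\ln3n}{n^2},\qquad\varepsilon_k(n)=\frac1{n^2}\quad(k\geqslant3).$$

*Theorem 3.1*

Let conditions (a)–(c) hold, and let the constraint have order at least $k$. Then, in method (1.2), for all $n\geqslant1$:

(1) $f^*-f(u^n)\leqslant C\varepsilon_k(n)^2$;

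(2) $\|u^n-u^*\|\leqslant C\varepsilon_k(n)$;

(3) $\min_{n\leqslant i\leqslant2n}\delta_i\leqslant C\varepsilon_k(n)^2$.

*Proof.* By (1.3) the iterates lie in a ball about $u^*$. By (b), $g_u(\cdot,t)$ satisfies a Lipschitz condition on this ball, with a constant $R$ independent of $t$.

Fix $p\geqslant0$ and $N\geqslant1$, and put $D=\varphi_p-\varphi_{p+N}$. Let $p\leqslant j<i\leqslant p+N$. The control $u^i$ satisfies the $j$-th cut, so
$$g(u^i,t_j)\leqslant\tfrac12R\|u^i-u^j\|^2 .$$
By the choice of $t_j$ we also have $g(u^j,t_i)\leqslant g(u^j,t_j)$. Therefore
$$[g(u^i,t_i)-g(u^j,t_i)]-[g(u^i,t_j)-g(u^j,t_j)]\geqslant\delta_i-\frac{RD}{2\gamma}.$$

By (1.3), the segment from $u^j$ to $u^i$ has length at most $\sqrt{D/\gamma}$ and lies within $\sqrt{\varphi_p/\gamma}$ of $u^*$. Hence, for all $t$,
$$|g(u^i,t)-g(u^j,t)-G(u^i-u^j)(t)|\leqslant R\sqrt{\varphi_pD}/\gamma .$$
Since $D\leqslant\varphi_p$, the functions $z_i=G(u^i-u^p)$ satisfy (2.1) with
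$$\delta=\min_{p\leqslant i\leqslant p+N}\delta_i-3R\sqrt{\varphi_pD}/\gamma,$$
provided this number is positive.

We claim that in every case $\delta\leqslant C\varepsilon_k(N)\sqrt D$. By (1.3),
$$\|z_i-z_j\|^2_{W^k}\leqslant C(\varphi_j-\varphi_i).$$
Lemma 2.2, applied to the $k$-th derivatives, gives
$$\int_0^T\max_i|z_i^{(k)}|\,dt\leqslant C\sqrt D\,\ln3N .$$
The derivatives of order less than $k$ are bounded by $C\sqrt D$ uniformly in $t$. The claim follows from part (1) of Lemma 2.1 if $k=1$, and from part (2) if $k\geqslant2$. Thus
$$\min_{p\leqslant i\leqslant p+N}\delta_i\leqslant C\big(\varepsilon_k(N)+\sqrt{\varphi_p}\big)\sqrt{\varphi_p-\varphi_{p+N}} . \tag{3.1}$$

By (1.4), $\varphi_{p+N}$ is at most $\Lambda$ times the left-hand side. Lemma 2.3 now gives (1). Assertion (2) follows from (1.3), and (3) follows from (3.1) with $p=N=n$.

*Notes.* 1. The theorem holds for $\nu$ constraints of order at least $k$, with a common control $\bar u$ in (c), if the most violated one is cut at each step. Among $N+1$ cuts, at least $(N+1)/\nu$ belong to one constraint. We apply Lemma 2.1 to these, and take $N_0=2\nu$.

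2. The argument extends to an index $t$ ranging over a $d$-dimensional cube, if $G$ is bounded into $C^2$. Let $H=O(\sqrt D)$ bound the first and second derivatives of the $z_i$, and put $P_i=\nabla z_i(t_i)+2Ht_i$. Taylor's formula and (2.1) give
$$\delta\leqslant(P_i-P_j,t_i-t_j)-H|t_i-t_j|^2\leqslant|P_i-P_j|^2/(4H).$$
Since $|P_i|\leqslant CH$, comparison of volumes, as in [10], yields $\delta\leqslant CHN^{-2/d}$. Hence $\varphi_n=O(n^{-4/d})$. We do not claim that this is sharp for $d>1$.

We give some examples.

1. Let $A,B$ be constant and $q=(c,x)-\psi(t)$. The order is at least $k$ if $c^*A^iB=0$ for $0\leqslant i\leqslant k-2$. The function $\psi$ need only be continuous.

2. In a linear mechanical system the control acts on the accelerations. A smooth convex constraint on the positions then has order at least two. Under (a) and (c), the controls converge at the rate $n^{-2}\ln n$, in place of the rate $n^{-1/2}$ of [4].

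3. The same lemmas apply to the fully corrective conditional gradient method [13], whose duality with cut-off methods is well known [6]. Let $a(t)$ be a continuous curve in Hilbert space such that $v\mapsto(a(\cdot),v)$ is bounded into $W^k$. Let $f$ be convex on the whole space, with $M$-Lipschitz gradient. We minimize $f$ on the closed convex hull of the curve. Given $t_0$, we take $x^n$ to minimize $f$ on the convex hull of $a(t_0),\dots,a(t_{n-1})$, and $t_n$ to minimize $(f'(x^n),a(t))$.

Put $\varphi_n=f(x^n)-f^*$. For $j<i$, the optimality of $x^i$, $t_i$ and $t_j$ gives
$$(f'(x^i)-f'(x^j),a(t_j)-a(t_i))\geqslant(f'(x^i),x^i-a(t_i))\geqslant\varphi_i,$$
$$\|f'(x^i)-f'(x^j)\|^2\leqslant2M(\varphi_j-\varphi_i).$$
The proof above, with $z_i=(f'(x^p)-f'(x^i),a(\cdot))$, shows that $\varphi_n\leqslant C\varepsilon_k(n)^2$.

In particular, fully corrective kernel herding in $W^k$ produces positive quadrature formulae with worst-case error $O(\varepsilon_k(n))$, for every probability measure on the interval. The general bound is $O(n^{-1/2})$; faster convergence was observed numerically in [14].

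## 4. Arbitrary choice of the instants

For a finite set $S\subset[0,T]$, let $f_S$ be the minimum of $f$ on $Q_0$ under the constraints $g(u,t)\leqslant0$, $t\in S$. If $q$ is affine in $x$, then $f(u^n)=f_S$ for $S=\{t_0,\dots,t_{n-1}\}$. The next theorem supplies a standard of comparison. Its proof uses familiar devices from the theory of quadrature formulae.

*Theorem 4.1*

(1) Let (a)–(c) hold, let $q$ be affine in $x$, and let the order be at least $k$. Then for each $n$ there is a set $S$ of at most $n$ points with $f^*-f_S\leqslant Cn^{-2k}$.

(2) For each $k$ there is such a problem in which $f^*-f_S\geqslant cn^{-2k}$, $c>0$, for every set $S$ of $n\geqslant1$ points.

*Proof.* (1) By (c) and the Lagrange multiplier theorem [15, Section 8.3], there is a finite measure $\mu\geqslant0$, supported where $g(u^*,t)=0$, such that $u^*$ minimizes $f+\int g\,d\mu$ on $Q_0$. Let $|\mu|$ be its mass.

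For an integer $N$, split $\mu$ into at most $2N$ measures of mass at most $|\mu|/N$, carried by intervals $J_i$ of length at most $T/N$ with disjoint interiors. Atoms may be divided, and an interval may be a single point. By Carathéodory's theorem, each part can be replaced by at most $k$ positive atoms in its support with the same moments of orders $0,\dots,k-1$.

Let $\nu$ be the resulting measure and $S$ its support, so that $S$ has at most $2kN$ points. Taylor's formula on each $J_i$ gives, for $z\in W^k$,
$$\Big|\int z\,d(\nu-\mu)\Big|\leqslant2|\mu|T^{k-1}N^{-k}\int_0^T|z^{(k)}|\,dt .$$
If $u\in Q_0$ satisfies the constraints on $S$, and $r=\|u-u^*\|$, then
$$\begin{aligned}
f(u)&\geqslant f(u)+\int g(u,t)\,d\mu+\int G(u-u^*)\,d(\nu-\mu)\\
&\geqslant f^*+\gamma r^2-CN^{-k}r\geqslant f^*-C'N^{-2k}.
\end{aligned}$$

(2) Take $x^{(k)}=u$ on $[0,1]$ with zero initial data, $Q_0=L_2$, and
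$$f(u)=\frac12\int_0^1u^2dt-\int_{1/2}^1x\,dt .$$
The constraint is $x\leqslant\psi$, where $\psi\geqslant0$ is smooth, $\psi(0)>0$, and $\psi=0$ on $[1/2,1]$. Then $f^*=0$, and (c) holds with $\bar u=-1$.

Divide $[1/2,1]$ into $2n$ cells of length $4\Delta$. Choose $n$ cells with no interior point in $S$. On a chosen cell with centre $t'$ put $x=\alpha\Delta^{2k}\chi((t-t')/\Delta)$, and put $x=0$ elsewhere. The constraints on $S$ hold, and
$$f=n\Delta^{2k+1}\Big(\frac{\alpha^2}2\int(\chi^{(k)})^2-\alpha\int\chi\Big).$$
For a small fixed $\alpha>0$ this is $-cn^{-2k}$.

## 5. A finite-dimensional example

The method selects a cut by its violation, regardless of the size of its multiplier. We exploit this by arranging constraints in levels with geometrically decreasing multipliers, in the spirit of Klee and Minty [16]. Each cut on one level will provoke $b$ cuts on the next.

Fix an integer $L\geqslant2$, let $b$ be a large integer, and put
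$$\rho=b^{-1-1/L},\qquad h=b^{-2L-2}.$$
The symbols $O$ and $o$ refer to $b\to\infty$ with $L$ fixed, and are uniform in the step number.

There are $1+Lb$ *sites* $\sigma$: one on level $0$, and $b$ on each of the levels $1,\dots,L$. The unknown vector $\xi$ has a coordinate $p_\sigma$ for each site, and further coordinates $e_0,\dots,e_{L+1}$. For a site on level $l$ we put
$$y_\sigma(\xi,\tau)=p_\sigma+\rho^{2l}(1-\tau^2/2)+\tau v_l,\qquad v_l=h\rho^la_l+\sqrt{2\rho}\,(e_{l+1}-e_l).$$
The constants are
$$a_0=-\frac1{4\rho},\qquad a_1=\frac{d_0}{2\rho},\qquad a_l=0\quad(l\geqslant2),\qquad d_0=\frac{1+h^2a_0^2/2}{1+4\rho h^2a_0^2}=1+o(1).$$
The problem is to minimize $|\xi|^2/2$ under the constraints
$$g_\sigma(\xi,\tau)=\chi(\tau)(y_\sigma(\xi,\tau)+1)-1\leqslant0\quad\text{for all }\sigma\text{ and }|\tau|\leqslant2 . \tag{5.1}$$
The method starts with no constraints, and adds a most violated pair $(\sigma,\tau)$ at each step.

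*Lemma 5.1*

For sufficiently large $b$:

(1) under any finite set of the constraints (5.1), the solution has norm $O(\sqrt b)$, and the sum of its Lagrange multipliers is $O(b)$;

(2) however ties are resolved, there is a step $n\geqslant b^L/2$ with $|\xi^{n+1}-\xi^n|\geqslant b^{-2L-6}$, and up to this step the greatest violation is at least $h^2/4$.

*Proof.* (1) At the point $\bar\xi$ with $p_\sigma=-2$ and $e_l=0$, we have $y_\sigma\leqslant-1+h^2a_l^2/2\leqslant-1/2$. Hence $g_\sigma\leqslant-1/2$ there. Comparing the values of the Lagrangian at the solution and at $\bar\xi$, we find that $|\xi|^2$ plus the sum of the multipliers is at most $|\bar\xi|^2=4(1+Lb)$.

(2) As a function of $\tau$, $y_\sigma$ is a concave parabola with vertex $s_l=\rho^{-2l}v_l$. We have $g_\sigma=y_\sigma$ for $|\tau|\leqslant1$, and $g_\sigma\leqslant\max\{y_\sigma,0\}$ everywhere. So, while all $|s_l|\leqslant1$, the cut is made at the vertex of a highest parabola.

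*Formulae for the iterates.* Let $\tau_\sigma$ be the latest cut at $\sigma$. We measure positions on level $l$ in the unit $h\rho^{-l}$:
$$\tau=h\rho^{-l}\theta,\qquad\tau_\sigma=h\rho^{-l}\theta_\sigma,\qquad s_l=h\rho^{-l}S_l .$$
We call $d_\sigma=S_l-\theta_\sigma$ the *lag* of the site.

We seek a solution at which the latest cuts hold with equality and are the only ones with multipliers $m_\sigma$. A site with no cut has $p_\sigma=0$ and is omitted from the sums. Let $X_l$ be the sum of $m_\sigma\tau_\sigma$ over level $l$, with $X_{-1}=X_{L+1}=0$. The conditions for a minimum are
$$p_\sigma=-m_\sigma,\qquad e_l=\sqrt{2\rho}\,(X_l-X_{l-1}),\qquad m_\sigma=\rho^{2l}(1+\tau_\sigma s_l-\tau_\sigma^2/2). \tag{5.2}$$
Writing $X_l=h\rho^l\Theta_l$, we obtain a linear system for the lags:
$$\begin{gathered}
d_\sigma=a_l-\theta_\sigma+2\Theta_{l-1}-4\rho\Theta_l+2\rho^2\Theta_{l+1},\\
\Theta_l=\sum_{\sigma\text{ on level }l}\big(\theta_\sigma+\tau_\sigma^2\theta_\sigma/2+\tau_\sigma^2d_\sigma\big).
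\end{gathered}\tag{5.3}$$
At the corresponding point,
$$y_\sigma=\tfrac12h^2\big(d_\sigma^2-(S_l-\theta)^2\big). \tag{5.4}$$
This point is the iterate, provided that $m_\sigma\geqslant0$ and the earlier cuts are satisfied. A new cut at $\sigma$ then increases $\theta_\sigma$ by $d_\sigma$.

*The first steps.* At $\xi=0$ the parabolas have heights $\rho^{2l}+h^2a_l^2/2$, and their vertices are $o(1)$. The first cut is therefore on level $0$, at $\theta=a_0$. By (5.3) the lag of that site becomes $d_0$, and $\Theta_0=-d_0/(4\rho)$. By the choice of $a_1$, we now have $S_l=0$ for all $l\geqslant1$.

The sites not yet cut have violations $\rho^{2l}\geqslant h$, which exceed $h^2d_0^2/2$. Hence each is cut once, at $\tau=0$, and these cuts change no $X_l$. We call the resulting position the *start*. At the start the lag is $d_0$ on level $0$ and zero elsewhere.

*The cascade.* At the start we declare the site on level $0$ to be *waiting*. A cut at a site ends its waiting and makes all sites on the next level wait. Put $\eta=1/(4L+4)$. We prove by induction that, as long as some site is waiting:

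(i) the iterate is given by (5.2)–(5.4), with all $|s_l|=O(1/b)$;

(ii) a waiting site on level $l$ has $|d_\sigma-2^l|\leqslant2^l(l+1)\eta$, and every other site has $|d_\sigma|\leqslant\eta$.

Both statements hold at the start. By (ii), a waiting lag on level $l$ lies between $\frac342^l$ and $\frac542^l$. The next cut is thus made at a waiting site on the deepest level that has one.

Suppose that (i) and (ii) held before each cut made so far, and consider the position after the last one. There have been at most $b^l$ cuts on level $l$ since the start. Hence
$$\theta_\sigma=O(b^L),\qquad\tau_\sigma=O(h\rho^{-L}b^L)=O(1/b).$$
Let $\hat d_\sigma$ be the right-hand side of the first equation in (5.3), with the terms $\tau_\sigma^2d_\sigma$ removed from all $\Theta_l$. The system becomes
$$d=\hat d+Kd,$$
where the absolute row sums of $K$ are $O(1/b)$. It has a unique solution, and at all earlier positions $d-\hat d=O(1/b)$.

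Fix a site $\sigma$ on level $l$. Consider the period beginning just before its latest cut, or at the start if it has not been cut since. A cut on level $l-1$ is possible only when no site on level $l$ is waiting. The period therefore contains one such cut if $\sigma$ is now waiting, and none otherwise. It also contains at most $2b$ cuts on level $l$ and at most $2b^2$ cuts on level $l+1$.

A cut that increases a position $\theta$ by $d'$ increases $\theta+\tau^2\theta/2$ by $d'(1+O(b^{-2}))$. The change of the term $-\theta_\sigma$ in (5.3) cancels the value of $\hat d_\sigma$ at the beginning of the period, up to $O(1/b)$. Consequently,
$$\hat d_\sigma=2d'+O(1/b)+O(\rho b)+O(\rho^2b^2)=2d'+o(1).$$
Here $d'$ is the advance made by the cut on level $l-1$, and $d'=0$ if there was no such cut. In particular $\hat d=O(1)$, so $d_\sigma=2d'+o(1)$. This gives the bounds in (ii).

It also follows that $s_l=O(1/b)$, so the multipliers (5.2) are positive. An earlier cut $\theta'$ at $\sigma$ has $\theta_\sigma-\theta'\geqslant3/4$, whereas $d_\sigma\geqslant-\eta$. By (5.4) it is satisfied. This proves (i) and completes the induction.

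The last cut on level $1$ is preceded by $(b-1)b^{L-1}\geqslant b^L/2$ cuts on level $L$. By (ii), it increases $S_2$ by more than $1$, and hence $v_2$ by more than $h\rho^2$. Since $\sqrt{2\rho}\leqslant1$, the vector $\xi$ moves by at least $h\rho^2/\sqrt2\geqslant b^{-2L-6}$. The bound on the violations follows from (ii) and (5.4).

## 6. Saturation at the fourth order

*Theorem 6.1*

There exist a diagonal $4\times4$ matrix $B(t)$, a vector $c(t)$ and a function $\psi(t)$, all infinitely differentiable on $[0,2]$, such that the problem
$$\min\frac12\int_0^2|u|^2dt,\qquad\frac{dx}{dt}=B(t)u,\qquad x(0)=0,\qquad(c(t),x(t))\leqslant\psi(t),$$
with $Q_0=L_2$, has the following properties:

(1) conditions (a)–(c) hold, and the constraint has order at least $k$ for every $k$;

(2) for every realization of method (1.2) and every $\varepsilon>0$,
$$\limsup_{n\to\infty}n^{2+\varepsilon}\|u^n-u^*\|=\infty,\qquad\limsup_{n\to\infty}n^{4+\varepsilon}(f^*-f(u^n))=\infty .$$

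*Proof.* We use the functional $\frac12\|u-u^0\|^2$ with a smooth $u^0$. A translation of the control reduces it to the stated form and changes only $\psi$. The system is $\dot x_i=\beta_i(t)u_i$, and the constraint is
$$g=c_4(t)x_4-\psi_0(t)+H(t,x_1,x_2,x_3)\leqslant0,$$
where $H$ is affine in $x$ and vanishes for $t\leqslant1$. We shall place infinitely many problems (5.1) on $[1,2]$, and make them independent by means of the constraint itself.

*The fourth coordinate.* This coordinate provides condition (c). Take a smooth $\beta_4$ supported in $(0,1/3)$, with $\int\beta_4^2=1$, and put $u_4^0=2\beta_4$. Choose smooth functions $0\leqslant c_4\leqslant2$ and $\psi_0\geqslant0$, with $c_4+\psi_0>0$, such that
$$c_4=0\text{ on }[0,1/3],\qquad c_4(2/3)=2,\qquad c_4=1\text{ on }[1,2],\qquad\psi_0=0\text{ on }[2/3,2].$$

*The blocks.* The interval $I_j=[2-2^{1-j},2-2^{-j}]$, $j\geqslant1$, will carry problem (5.1) with $L=j^2+1$ and $b=b_j$. Put $\omega=b^{-j-2}$. We omit the index $j$ where possible. Constants in $O$ may depend on $j$, but not on $b_j$.

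Assign the coordinates $p_\sigma$ to $x_1$, the $e_l$ with even $l$ to $x_2$, and the $e_l$ with odd $l$ to $x_3$. Divide $I_j$ into $O(b)$ equal slots. Each site receives one slot. Each coordinate $\zeta$ of $\xi$ receives three, in this order: a *loading* slot, an *unloading* slot and a *pin*.

We require that the sites involving $\zeta$ lie between its loading and unloading slots, and that triples assigned to the same $x_i$ do not interlace. This is achieved by ordering the sites by level, since $e_l$ occurs only on levels $l-1$ and $l$.

Parametrize each slot linearly by $\tau\in[-4,4]$. For $i\leqslant3$, put $\beta_i=\omega\chi(\tau)$ on the loading and unloading slots assigned to $x_i$, and $\beta_i=0$ elsewhere. Let $E$ be the integral of $\beta_i^2$ over one such slot; it is of order $\omega^2/b$. Define
$$H=\begin{cases}
\omega\chi(\tau)x_i&\text{on a pin assigned to }x_i,\\
\omega^5E\,[\chi(\tau)(y_\sigma(\xi,\tau)+1)-\chi(\tau/2)]&\text{on the slot of }\sigma,\\
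0&\text{elsewhere.}
\end{cases}$$
In the second line, a coordinate $\zeta$ assigned to $x_i$ is read as $x_i/(\omega^3E)$. On such a slot, $H=\omega^5Eg_\sigma$ for $|\tau|\leqslant2$, and $H\leqslant0$ for the other $\tau$.

Give each pin in $I_j$ the weight $\Pi_j=b\omega^3$. Let $u_i^0(t)$ be $\beta_i(t)$ times the total weight of the pins of $x_i$ after the instant $t$.

We choose the $b_j$ successively. Each is so large that Lemma 5.1 and the estimates below apply, and that:

(A) the derivatives of orders $0,\dots,j$ of the $\beta_i$ and of the coefficients of $H$ are at most $2^{-j}$ in modulus on $I_j$;

(B) the total weight of the pins in $I_j$ is at most $2^{-j}$, and at most $2^{-j}\Pi_{j'}$ for all $j'<j$;

(C) for $t\in I_j$ and all $|x_i|\leqslant1$, we have $|H|<1$, and $|H|<\omega_{j'}\Pi_{j'}E_{j'}$ for all $j'<j$.

Condition (A) can be met because these derivatives are $O(\omega b^j)$. By (A) and (B), all the data are infinitely differentiable up to $t=2$.

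Let $c_i(t)$ be the coefficient of $x_i$ in $g$. Then $c_i^{(r)}\beta_i\equiv0$ for every $r\geqslant0$. Hence $(Gv)^{(r)}=(c^{(r)},\bar x_v)$, and $G$ is bounded into every $W^k$. The control $(0,0,0,-2\beta_4)$ satisfies (c). This proves (1).

*The course of the method.* At $u^0$ we have $x_4=2$ for $t\geqslant1/3$, and $|x_i|\leqslant1$ for $i\leqslant3$. Thus $g<3$ on $[1,2]$, while $\max g=4$. The first cut is $2x_4\leqslant0$. A cut on a pin is simply $\omega x_i+x_4\leqslant0$, the trajectory being constant on that slot.

We claim that at every later stage there is a $j$ with the following properties. All pins before $I_j$ have been cut, but not all pins in $I_j$. No site in $I_j$ has been cut, and there is no cut beyond $I_j$.

Assume this. Consider the minimum when the first cut and the cuts on pins are treated as equations. Then $u_4=0$, and $x_i=0$ on each pin of $x_i$ that has been cut. We shall show that all multipliers at this minimum are non-negative, so that it is the iterate.

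In a block before $I_j$, the function $u_i^0$ is a constant multiple of $\beta_i$ between consecutive pins of $x_i$, and $\int\beta_iu_i=0$ there. So $u^0$ contributes only a constant to the cost. The cheapest control that stores the value $\zeta$ is $u_i=\pm\omega^3\zeta\beta_i$ on the loading and unloading slots. The block is therefore an independent copy of problem (5.1), under its own cuts, with
$$\int_{\text{block}}|u|^2dt=2\omega^6E\,|\xi|^2 . \tag{6.1}$$
By Lemma 5.1, the multipliers of its site cuts have sum $O(b\omega)$.

The conditions for a minimum give $u_i=w_i(t)\beta_i$, with a step function $w_i$. The multiplier of the equation $x_i=0$ on a pin of weight $\Pi$ is
$$m=\Pi+w_i(\text{after the pin})-w_i(\text{before the pin}). \tag{6.2}$$
The same formula holds with $m=0$ on a pin that has not been cut. In each block before $I_j$, on the loading and unloading slots, $|w_i|=O(\omega^3\sqrt b)\leqslant\Pi/4$.

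From the beginning of $I_j$ onwards, regard $x_i$ as a function of $\int\beta_i^2dt$. It is a broken line with slope $w_i$, vanishing at the beginning of $I_j$ and at the pins that have been cut. By (6.2) it is concave between these zeros. After the last zero it is concave and non-decreasing, because $u_i=u_i^0$ there. Hence
$$x_i\geqslant0,\qquad|w_i|\leqslant V_j,$$
where $V_j$ is the total weight of the pins from $I_j$ onwards. By (B), $V_j\leqslant1$ and $V_j=O(b_j\Pi_j)$; also $V_j\leqslant\Pi_{j-1}/2$ if $j>1$.

Formula (6.2) now gives $\Pi/2\leqslant m\leqslant2\Pi$ on the pins before $I_j$, and $\Pi\leqslant m\leqslant\Pi+2V_j$ on the cut pins of $I_j$. The multiplier of the actual cut is $m/\omega$. In any one block these multipliers have sum $O(b^3\omega^2)$.

For large $b_j$, all multipliers of cuts on $[1,2]$ therefore have a sum $\Sigma\leqslant1$. The condition for a minimum in $u_4$ gives the multiplier $(2-\Sigma)/2>0$ for the first cut. So our point is indeed the iterate.

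Now take a pin in $I_j$ that has not been cut. Since $x_i\geqslant0$, the slope before it is at most $x_i/(2E)$. The slope after it is at least $-x_i/(2E)$; for the last pin of $x_i$ in the block, that slope is non-negative. The slope drops by $\Pi$ at the pin. Thus $x_i\geqslant\Pi E$, and the violation is at least
$$\omega\Pi E=b\omega^4E . \tag{6.3}$$
Throughout $I_j$ we have $|x_i|=O(V_jbE)=O(b^3\omega^3E)$. The violations at its sites are therefore $O(b^3\omega^5E)$, which is less than (6.3). By (C), the violations beyond $I_j$ are also less than (6.3).

The next cut is consequently at a new pin of $I_j$, or at a site of an earlier block. This proves the claim. It also shows that the site cuts in each block form an initial segment of a run of the method for problem (5.1).

*The lower bound.* Since $u^{n+1}$ satisfies the $n$-th cut, $\delta_n\leqslant C\|u^{n+1}-u^n\|$, and this tends to zero by (1.3). Fix $j$. Until the step of Lemma 5.1(2) has been made in $I_j$, the numbers $\delta_n$ have a positive lower bound, by (6.3) and that lemma. So this step does occur.

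Its number $n$ is at least $b^L/2$, and by (6.1),
$$\|u^{n+1}-u^n\|\geqslant\omega^3\sqrt{2E}\,b^{-2L-6}\geqslant b^{-2L-4j-15}.$$
One of the two iterates lies at least half this distance from $u^*$. Since $L=j^2+1$, we have $\varepsilon L-4j-15\to\infty$. This proves the first assertion of (2), and the second follows from (1.3).

Theorems 3.1, 4.1 and 6.1 together give the following.

*Theorem 6.2*

Let $\alpha(k)$ be the supremum of the numbers $\alpha$ such that $f^*-f(u^n)=O(n^{-\alpha})$ in method (1.2), for every problem satisfying (a)–(c) with a constraint of order at least $k$. Then
$$\alpha(k)=\min\{2k,4\}.$$

*Notes.* 1. We have determined the exponent only. We do not know whether the logarithms for $k=1,2$ are necessary, or whether $\varepsilon$ can be omitted from the lower bound.

2. The example has time-dependent coefficients and a constraint of infinite order. It does not settle the rate for a time-invariant system whose constraint has order exactly $k\geqslant3$.

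## 7. The computational aspect

All our estimates assume that the auxiliary problems are solved exactly and that every cut is retained. They concern the number of steps, and not the cost of a step.

By (1.4), the computable quantity $\delta_n$ provides a stopping rule. By Theorem 3.1, the test $\delta_n\leqslant\varepsilon$ is passed, apart from logarithmic factors, within $O(\varepsilon^{-1/2})$ steps. For constraints of order at least two, $O(\varepsilon^{-1/4})$ steps suffice. The estimate of [4] guaranteed accuracy $\varepsilon$ in the value only after $O(\varepsilon^{-1})$ steps.

For affine constraints of first or second order, which include bounds on velocities and positions in mechanics, no other selection of instants improves the worst-case exponent. This remains so even if the selection is made with knowledge of the solution.

For smoother constraints much better instants exist, but the rule of greatest violation may fail to find them. In the example of Section 5, nearly all cuts are spent following a moving contact point whose multiplier is negligible. To guarantee an exponent greater than four on this class, one must change the rule by which the cuts are selected.

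## REFERENCES

1. CHENEY, E.W. and GOLDSTEIN, A.A. Newton's method for convex programming and Tchebycheff approximation, *Numer. Math.* **1**, 253–268, 1959.

2. KELLEY, J.E. The cutting-plane method for solving convex programs, *J. Soc. Ind. Appl. Math.* **8**, 703–712, 1960.

3. HETTICH, R. and KORTANEK, K.O. Semi-infinite programming: theory, methods, and applications, *SIAM Rev.* **35**, 380–429, 1993.

4. LEVITIN, E.S. and POLYAK, B.T. Constrained minimization methods, *USSR Comput. Math. Math. Phys.* **6**, 5, 1–50, 1966.

5. ZHANG, X., SAHA, A. and VISHWANATHAN, S.V.N. Lower bounds on rate of convergence of cutting plane methods, *Adv. Neural Inf. Process. Syst.* **23**, 2010.

6. ZHOU, S., GUPTA, S. and UDELL, M. Limited memory Kelley's method converges for composite convex and submodular objectives, arXiv:1807.07531, 2018.

7. FLINTH, A., DE GOURNAY, F. and WEISS, P. On the linear convergence rates of exchange and continuous methods for total variation minimization, *Math. Program.* **190**, 221–257, 2021.

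8. BREDIES, K., CARIONI, M., FANZON, S. and WALTER, D. Asymptotic linear convergence of fully-corrective generalized conditional gradient methods, *Math. Program.* **205**, 135–202, 2024.

9. SIEGEL, J.W. and XU, J. Optimal convergence rates for the orthogonal greedy algorithm, *IEEE Trans. Inf. Theory* **68**, 3354–3361, 2022.

10. DUDLEY, R.M. Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* **10**, 227–236, 1974.

11. ROTE, G. The convergence rate of the sandwich algorithm for approximating convex functions, *Computing* **48**, 337–361, 1992.

12. MÓRICZ, F. Moment inequalities and the strong laws of large numbers, *Z. Wahrsch. verw. Gebiete* **35**, 299–314, 1976.

13. HOLLOWAY, C.A. An extension of the Frank and Wolfe method of feasible directions, *Math. Program.* **6**, 14–27, 1974.

14. BACH, F., LACOSTE-JULIEN, S. and OBOZINSKI, G. On the equivalence between herding and conditional gradient algorithms, *Proc. 29th Int. Conf. Machine Learning*, 2012.

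15. LUENBERGER, D.G. *Optimization by vector space methods*, Wiley, New York, 1969.

16. KLEE, V. and MINTY, G.J. How good is the simplex algorithm? In *Inequalities III*, 159–175, Academic Press, New York, 1972.
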